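# A Short Convergence Proof for the Primal-Dual Dynamics of GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) with a regularized discriminator that is linear in its parameters leads to a nonconvex, strongly concave min-max problem. The main theorem of *Understand the dynamics of GANs via Primal-Dual Optimization* states that alternating projected gradient steps approach stationarity at the rate $\mathcal O(1/T)$. We derive it from two short lemmas, one for each player. The first shows that the interaction between the players telescopes. The second bounds the gain of the discriminator by that interaction. The proof uses neither the inner maximizer nor the max function, and it allows larger stepsizes.

The stepsize condition printed in that paper misplaces a Lipschitz constant. We prove the corrected theorem for all values of the constants. We also prove the printed theorem for exactly those values of the three constants involved for which it is true.

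## 1 Introduction

GANs (Goodfellow et al., 2014) are commonly trained by letting the generator and the discriminator take gradient steps in turn. One step lowers the objective and the next raises it, so the usual descent argument does not apply. Anonymous (2018), which we call [PD], gave a global rate for this scheme when the coupling is linear in the discriminator and the inner problem is strongly concave. That proof runs through fifty numbered equations. It uses second differences of both sequences, subgradients of the constraint, an entrywise mean value theorem and the S-procedure.

In this work we look for a shorter route. Our contributions are the following. 1) We prove the theorem by adding three inequalities, each obtained in a few lines from the definition of a projection and textbook facts on smooth functions. 2) We determine when the stepsize condition printed in [PD] is sufficient, and give a counterexample in the remaining case.

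Earlier analyses fall into three groups. The first studies the max function $\max_Y f(X,Y)$ (Lin et al., 2020; Chen et al., 2021; Boţ & Böhm, 2023; Cohen & Teboulle, 2025). The recent simplified proof of Tapia-Riera et al. (2026) also works with this function. The usual argument needs Lipschitz continuity of the inner maximizer, a Danskin-type theorem, a recursion for the tracking error and an inexact descent inequality. We need none of the first three. In Lin et al. (2020) this route asks for a stepsize ratio of order $\kappa^2$, where $\kappa$ is the condition number, whereas the rule of [PD] permits order $\kappa$.

The second group adds squared steps to the objective. It contains [PD], Lu et al. (2020) and Xu et al. (2023), and is the closest to our work. The last two papers estimate the dual step twice, once for its gain and once for its length, and they bound the interaction of the players by Young's inequality. In the notation below, Theorem 3.1 of Xu et al. (2023) then requires $\beta>4L_{g,1}^2/(\rho\gamma^2)$. The rule of [PD] has no such term, so that result does not imply the theorem of [PD]. Ma et al. (2026) use a related merit function for unconstrained problems.

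The third group treats continuous time or local behavior. Seung (2019) combines the objective and the kinetic energy into a Lyapunov function for the gradient flow. Li et al. (2022) show that a stepsize ratio of order $\kappa$ is necessary and sufficient for local convergence of simultaneous updates.

We take from [PD] the shape of the potential and the idea of cancelling the interaction between the players; Seung (2019) is the continuous-time counterpart. The simplification comes from two choices.

* We write the interaction as a combination of four values of the objective. Two consecutive primal optimality conditions then bound it directly. The coupling is never linearized, so the mean value theorem and its error terms disappear.
* We measure the dual step *before* projection. This one vector controls both the gain and the length of the step, so subgradients and second differences disappear.

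Both devices are classical in other settings, namely the monotonicity of saddle operators (Rockafellar, 1970) and normal maps (Robinson, 1992).

Section 2 states the problem, Section 3 gives the algorithm and the results, and Section 4 examines the printed stepsize condition. All proofs are in the appendix. The convergence proof is Appendix A, which does not use Appendices B and C.

## 2 Generative adversarial networks and min-max problems

Suppose that the discriminator is a combination of fixed features with coefficients $Y$, and that the generator has parameters $X$. Let $g(X)$ be the difference between the mean features of real and generated samples. After regularization, training takes the form

$$\min_{X\in\mathcal X}\max_{Y\in\mathcal Y}\ f(X,Y)\triangleq h(X)+\langle g(X),Y\rangle-l(Y). \tag{1}$$

We keep the assumptions of [PD]. The spaces are Euclidean, and:

* $\mathcal X$ is compact and convex, and $\mathcal Y$ is closed and convex, possibly unbounded.
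* On $\mathcal X$, the gradient $\nabla h$ is $L_X$-Lipschitz, the map $g$ is $L_{g,1}$-Lipschitz, and every entry of $g$ has an $L_{g,2}$-Lipschitz gradient.
* On the whole space, $l$ is $\gamma$-strongly convex with $\gamma>0$, and $\nabla l$ is $L_Y$-Lipschitz.

These properties are preserved by averaging, so (1) includes the finite sums of [PD].

## 3 Algorithm and convergence analysis

### 3.1 Algorithm description

Given $\beta,\rho>0$ and $(X^0,Y^0)\in\mathcal X\times\mathcal Y$, the algorithm is

$$X^{r+1}=\operatorname{proj}_{\mathcal X}\Big(X^r-\tfrac1\beta\nabla_Xf(X^r,Y^r)\Big),\qquad Y^{r+1}=\operatorname{proj}_{\mathcal Y}\Big(Y^r+\rho\nabla_Yf(X^{r+1},Y^r)\Big). \tag{2}$$

As in [PD], progress is measured by

$$\nabla\mathcal L(X,Y)\triangleq\begin{bmatrix}X-\operatorname{proj}_{\mathcal X}(X-\nabla_Xf(X,Y))\\ Y-\operatorname{proj}_{\mathcal Y}(Y+\nabla_Yf(X,Y))\end{bmatrix},\qquad T(\epsilon)\triangleq\min\{r\ge1:\|\nabla\mathcal L(X^r,Y^r)\|^2\le\epsilon\}.$$

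**Remark 1 (primal smoothness).** Following [PD], let $\sigma_Y$ be any upper bound on the entrywise norms $\|Y^r\|_1$. Lemma 3 in the appendix shows that one exists. Then $\nabla_Xf(\cdot,Y^r)$ is Lipschitz with constant

$$L\triangleq L_X+\sigma_YL_{g,2}.$$

### 3.2 Convergence analysis

Write $u_r\triangleq X^{r+1}-X^r$ and $v_r\triangleq Y^{r+1}-Y^r$. For $r\ge1$, the *interaction* of the two players is

$$I_r\triangleq\langle g(X^{r+1})-g(X^r),v_{r-1}\rangle=\big[f(X^{r+1},Y^r)-f(X^r,Y^r)\big]+\big[f(X^r,Y^{r-1})-f(X^{r+1},Y^{r-1})\big]. \tag{3}$$

Our first lemma gives the primal descent, and shows that $I_r$ telescopes up to a term that does not involve $L_{g,1}$.

**Lemma 1 (Primal step).** *Let $e_r\triangleq\beta u_r+\nabla_Xf(X^r,Y^r)-\nabla_Xf(X^{r+1},Y^r)$. For $r\ge1$,*

$$f(X^{r+1},Y^r)-f(X^r,Y^r)\le-\Big(\beta-\frac{3L}2\Big)\|u_r\|^2, \tag{4}$$

$$I_r\le\frac{\|e_{r-1}\|^2-\|e_r\|^2}{2\beta}+\Big(L+\frac{L^2}{2\beta}\Big)\|u_r\|^2. \tag{5}$$

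Our second lemma bounds the dual ascent by the same quantity. Put

$$q\triangleq1-\rho\gamma,\qquad\lambda\triangleq\frac{2q}{1-q^2}.$$

If $\rho\le1/L_Y$, then $0\le q<1$ and $0\le\lambda\le1/(\rho\gamma)$.

**Lemma 2 (Dual step).** *If $\rho\le1/L_Y$, then for $r\ge1$,*

$$f(X^{r+1},Y^{r+1})-f(X^{r+1},Y^r)\le\lambda I_r+\frac{\lambda q}{2\rho}\big(\|v_{r-1}\|^2-\|v_r\|^2\big)+\frac{2L_{g,1}^2}{\gamma}\|u_r\|^2-\frac\gamma2\|v_r\|^2. \tag{6}$$

The potential is read off from the telescoping terms:

$$\mathcal V^{r+1}\triangleq f(X^{r+1},Y^{r+1})+\frac{\lambda}{2\beta}\|e_r\|^2+\frac{\lambda q}{2\rho}\|v_r\|^2 .$$

**Theorem 1.** *Suppose that*

$$\rho\le\frac1{L_Y},\qquad c\triangleq\beta-\Big(2+\frac1{\rho\gamma}\Big)L-\frac{2L_{g,1}^2}{\gamma}>0. \tag{7}$$

*Then $u_r,v_r\to0$, the values $f(X^r,Y^r)$ have a finite limit $f_\infty$, and for every $\epsilon>0$,*

$$(T(\epsilon)-1)\,\epsilon\le\sum_{r\ge1}\|\nabla\mathcal L(X^r,Y^r)\|^2\le K(\mathcal V^1-f_\infty), \tag{8}$$

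*where $K\triangleq(2+\beta+L_{g,1})^2/c+2(2+1/\rho)^2/\gamma$.*

We now put this in the form given in [PD]. The stepsize condition there, its equation 12, is

$$\rho<\frac{\gamma}{L_Y^2},\qquad\beta\ge\max\big\{L_{g,1}+\Lambda(S+2\rho L_{g,1}^2),\ L\big\},\qquad\text{where }\Lambda\triangleq\frac{L_Y+L_{g,1}+1/\rho}{\gamma-\rho L_Y^2}. \tag{9}$$

The constant $S$ accounts for curvature in $X$, and we discuss its value in Section 4. The potential of [PD] is

$$\mathcal P^{r+1}\triangleq f(X^{r+1},Y^{r+1})+\frac{\underline d}{2\beta}\Big[\big(\beta+L_X(\sigma_Y+1)\big)\|u_r\|^2+\Big(\frac1\rho-\gamma+\rho L_Y^2\Big)\|v_r\|^2\Big],$$

with a weight that satisfies $\underline d>\beta\Lambda$ (its equation 61).

**Corollary 1 (Main theorem of [PD]).** *Suppose that (9) holds with some $S\ge L$. Let $\underline d\ge\beta\Lambda$, and let $\underline{\mathcal P}$ be any lower bound of the sequence $\mathcal P^r$. Then, with $C=2K$,*

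$$\epsilon\le\frac{C(\mathcal P^1-\underline{\mathcal P})}{T(\epsilon)}\qquad\text{for all }0<\epsilon<\|\nabla\mathcal L(X^1,Y^1)\|^2 .$$

The range of $\epsilon$ makes precise the word "small" in [PD]. For every larger $\epsilon$ we have $T(\epsilon)=1$.

**Remark 2 (general coupling).** The proof does not owe its brevity to the linear coupling. Appendix C extends Theorem 1 to general smooth objectives that are strongly concave in $Y$, by rederiving one inequality. If all smoothness constants equal $\ell$ and $\kappa=\ell/\gamma$, then (7) allows $\rho=1/\ell$ with any stepsize ratio $\rho\beta>3\kappa+2$.

## 4 The printed stepsize condition

The value of $S$ printed in [PD] is

$$S_0=(6\sigma_Y+1)L_X+L_{g,2}.$$

Its derivation uses $L_X$ as a Lipschitz constant of $\nabla g$, in the bound on the term called $\mathsf A_2^r$ there. One can read this in two ways, and Corollary 1 covers both.

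* One may assume $L_{g,2}\le L_X$, which can always be arranged by enlarging $L_X$. Then $S_0\ge L$. In fact $L_{g,2}\le6L_X$ suffices, and so does $\sigma_Y\le1$.
* One may restore $L_{g,2}$ in that bound. Equation 56 of [PD] then leads to $S=2L_X+6\sigma_YL_{g,2}$, which is always at least $L$.

Only the literal statement with $S_0<L$ is left, and it is false.

**Proposition 1.** *Let $L_X,L_{g,2},\sigma_Y\ge0$ be any numbers with $S_0<L$. There is a scalar instance of (1) with these constants and $\mathcal Y=[-\sigma_Y,\sigma_Y]$, and there are stepsizes satisfying (9) with $S=S_0$, such that*

$$\inf_r\|\nabla\mathcal L(X^r,Y^r)\|>0$$

*for every starting point but one.*

Thus the printed theorem holds for all instances with a given triple $(L_X,L_{g,2},\sigma_Y)$ if and only if $S_0\ge L$.

## 5 Conclusion

The convergence of the alternating method rests on two facts: the dual ascent is controlled by the interaction (3), and the primal optimality conditions make this interaction telescope. They give the theorem of [PD], with its own potential and stationarity measure, on a larger range of stepsizes. The argument relies on strong concavity, so it does not cover discriminators that are general neural networks.

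## A Convergence analysis of the primal-dual algorithm

Besides the quadratic bounds given by smoothness and strong concavity, we use two textbook facts. First, the projection onto a closed convex set $\mathcal Z$ is nonexpansive, and a point $p\in\mathcal Z$ equals $\operatorname{proj}_{\mathcal Z}(s)$ if and only if

$$\langle s-p,z-p\rangle\le0\quad\text{for all }z\in\mathcal Z. \tag{10}$$

Second, if $l$ is $\gamma$-strongly convex with an $\ell$-Lipschitz gradient, then $\Delta=\nabla l(Y+v)-\nabla l(Y)$ satisfies $\langle\Delta-\gamma v,\Delta-\ell v\rangle\le0$ (Nesterov, 2004, Theorem 2.1.12). When $\rho\le1/L_Y$ we may take $\ell=1/\rho$, which gives

$$\rho\|k\|^2\le q\langle k,v\rangle,\qquad\text{where }k\triangleq\Delta-\gamma v. \tag{11}$$

We first check that $\sigma_Y$ exists.

**Lemma 3.** *If $\rho\le1/L_Y$, then $\|Y^r-Y^0\|\le B/\gamma$ for all $r$, where $B\triangleq\max_{X\in\mathcal X}\|\nabla_Yf(X,Y^0)\|$.*

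*Proof.* By (11), $\|v-\rho\Delta\|=\|qv-\rho k\|\le q\|v\|$, so the map $Y\mapsto Y+\rho\nabla_Yf(X,Y)$ is $q$-Lipschitz. Nonexpansiveness gives $\|Y^{r+1}-Y^0\|\le q\|Y^r-Y^0\|+\rho B$, and the claim follows by induction. □

### A.1 Proof of Lemma 1

By (10), $\langle\nabla_Xf(X^{r+1},Y^r)+e_r,\,X-X^{r+1}\rangle\ge0$ for all $X\in\mathcal X$. Since $\nabla_X f(\cdot,Y^r)$ is $L$-Lipschitz, it follows that, for $r\ge 0$,

$$f(X^{r+1},Y^r)-f(X,Y^r)\le\langle e_r,X-X^{r+1}\rangle+\frac L2\|X-X^{r+1}\|^2. \tag{12}$$

Take $X=X^r$. Since $\|e_r-\beta u_r\|\le L\|u_r\|$, this gives (4).

Now add (12) at index $r$ with $X=X^r$ to (12) at index $r-1$ with $X=X^{r+1}$. By (3), the left sides sum to $I_r$. Hence

$$I_r-L\|u_r\|^2\le\langle e_{r-1}-e_r,u_r\rangle=\frac{\|e_{r-1}\|^2-\|e_r\|^2+\|e_r-\beta u_r\|^2-\|e_{r-1}-\beta u_r\|^2}{2\beta}.$$

Dropping the last square and using $\|e_r-\beta u_r\|\le L\|u_r\|$ again gives (5). □

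### A.2 Proof of Lemma 2

Let $Z^{r+1}\triangleq Y^r+\rho\nabla_Yf(X^{r+1},Y^r)$ be the dual point before projection, and let $w\triangleq Z^{r+1}-Z^r$. Then $\|v_r\|\le\|w\|$ by nonexpansiveness, and $\langle Z^r-Y^r,v_r\rangle\le0$ by (10). Strong concavity therefore gives

$$f(X^{r+1},Y^{r+1})-f(X^{r+1},Y^r)+\frac\gamma2\|v_r\|^2\le\frac1\rho\langle Z^{r+1}-Y^r,v_r\rangle\le\frac1\rho\langle w,v_r\rangle\le\frac1\rho\|w\|^2. \tag{13}$$

Let $k$ be as in (11) with $Y=Y^{r-1}$ and $v=v_{r-1}$. Then

$$w=qv_{r-1}+\rho\big(g(X^{r+1})-g(X^r)-k\big).$$

The bracket has squared norm at most $2L_{g,1}^2\|u_r\|^2+2\|k\|^2$. When we expand $\|w\|^2$, the terms in $k$ thus contribute at most $2\rho^2\|k\|^2-2\rho q\langle k,v_{r-1}\rangle$, which is nonpositive by (11). So

$$\|w\|^2\le q^2\|v_{r-1}\|^2+2\rho qI_r+2\rho^2L_{g,1}^2\|u_r\|^2. \tag{14}$$

Subtract $q^2\|w\|^2$ on the left and the smaller or equal number $q^2\|v_r\|^2$ on the right. Then divide by $\rho(1-q^2)$ and insert the result in (13). Since $1-q^2\ge\rho\gamma$, we obtain (6). □

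### A.3 Proof of Theorem 1

Add (4) and (6), and bound $I_r$ by (5). Condition (7) gives $\lambda L\le L/(\rho\gamma)\le\beta$, and hence $\lambda L^2/(2\beta)\le L/2$. Therefore

$$\mathcal V^r-\mathcal V^{r+1}\ge c\|u_r\|^2+\frac\gamma2\|v_r\|^2\qquad(r\ge1). \tag{15}$$

The iterates stay in a compact set, so $\mathcal V^r\ge f(X^r,Y^r)$ is bounded below and decreases to a limit $f_\infty$. By (15), $u_r,v_r\to0$. Hence $e_r\to0$ and $f(X^r,Y^r)\to f_\infty$.

It remains to bound $\nabla\mathcal L$ by the steps. If $z^+=\operatorname{proj}(z+ts)$ with $t>0$, then (10) shows that $z^+=\operatorname{proj}\big(z^++s-(z^+-z)/t\big)$. By nonexpansiveness, for any $s'$,

$$\|z-\operatorname{proj}(z+s')\|\le(2+1/t)\|z^+-z\|+\|s-s'\|.$$

For the primal update, $t=1/\beta$ and $s=s'$. For the dual update, $t=\rho$ and $\|s-s'\|\le L_{g,1}\|u_r\|$. The Cauchy–Schwarz inequality and (15) now give

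$$\|\nabla\mathcal L(X^r,Y^r)\|^2\le\Big((2+\beta+L_{g,1})\|u_r\|+(2+1/\rho)\|v_r\|\Big)^2\le K(\mathcal V^r-\mathcal V^{r+1}).$$

Summing over $r\ge1$ gives the right inequality in (8). The left one holds because every term with $r<T(\epsilon)$ exceeds $\epsilon$. □

### A.4 Proof of Corollary 1

We only have to compare constants. Since $\gamma\le L_Y$, condition (9) gives $\rho<1/L_Y$ and, with $\theta\triangleq\rho\gamma\in(0,1)$,

$$\Lambda\ge\frac{1+\theta}{\theta(1-\theta)}\ge\frac{(1+\theta)^2}{\theta}>2+\frac1\theta .$$

As $\beta>0$ and $\beta\ge\Lambda(L+2\rho L_{g,1}^2)$, condition (7) holds.

In particular $L\le\theta\beta$, so $\|e_0\|\le(1+\theta)\beta\|u_0\|$. Together with $\lambda\le1/\theta$, this yields

$$\mathcal V^1\le f(X^1,Y^1)+\frac\Lambda2\Big(\beta\|u_0\|^2+\frac q\rho\|v_0\|^2\Big)\le\mathcal P^1 .$$

By Theorem 1, $\mathcal P^r\to f_\infty$, so $\underline{\mathcal P}\le f_\infty$. Finally, $T(\epsilon)\ge2$ in the stated range of $\epsilon$. Thus $T(\epsilon)\le2(T(\epsilon)-1)$, and (8) gives the claim. □

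## B Proof of Proposition 1

We adapt the unstable quadratic game of Li et al. (2022, Theorem 4.1), placing part of its negative curvature in $g$. Since $S_0<L$, we can choose $M\in(0,\sigma_Y)$ and $\gamma$ such that $S_0<\gamma<m\triangleq L_X+ML_{g,2}$. Let $\mathcal X=[-\delta,\delta]$ and

$$h(X)=-\frac{L_X}2X^2-mMX,\qquad g(X)=mX-\frac{L_{g,2}}2X^2,\qquad l(Y)=\frac\gamma2(Y-M)^2 .$$

In the coordinates $z=(X,Y-M)$,

$$\begin{bmatrix}-\nabla_Xf\\ \nabla_Yf\end{bmatrix}=Jz+\mathcal O(\|z\|^2),\qquad J=\begin{bmatrix}m&-m\\ m&-\gamma\end{bmatrix}.$$

**The only stationary point is $z=0$.** For small $\delta$, stationarity in $Y$ forces $Y-M=g(X)/\gamma$. Then $\nabla_Xf=m(m/\gamma-1)X+\mathcal O(X^2)$ has the sign of $X$, so stationarity in $X$ forces $X=0$. Fix such a $\delta$.

**The stepsizes are admissible.** Take $\beta=1/\rho$. As $\rho\to0$, the product of $\rho$ and the lower bound on $\beta$ in (9) tends to $S_0/\gamma<1$. So (9) holds for small $\rho$.

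**The iterates stay away from $0$.** Let $F$ be the map defined by one iteration. Near $0$ the projections are inactive, and the Jacobian of $F$ at $0$ is $I+\rho J+\mathcal O(\rho^2)$. The matrix $J$ has positive trace and determinant, so its eigenvalues have positive real parts. For small $\rho$, both eigenvalues of the Jacobian therefore have modulus greater than $1$. Hence there are a norm $|\cdot|_*$ and a number $\tau>0$ such that $|F(z)|_*\ge|z|_*$ whenever $|z|_*\le\tau$.

Moreover, $\nabla f$ is Lipschitz on $\mathcal X\times\mathcal Y$ and vanishes at $z=0$. For small $\rho$, nonexpansiveness thus gives $\|F(z)-z\|\le\|z\|/2$ on the whole domain. So there is $\tau'>0$ with $|F(z)|_*\ge\tau'$ whenever $|z|_*>\tau$.

By induction, $|z^r|_*\ge\min\{|z^0|_*,\tau'\}$ for all $r$. If $z^0\ne0$, the iterates lie in a compact set on which the continuous function $\|\nabla\mathcal L\|$ has no zero. □

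## C General coupling

Let $f$ be continuously differentiable. Suppose that for $Y\in\mathcal Y$, the maps $\nabla_Xf(\cdot,Y)$ and $\nabla_Yf(\cdot,Y)$ are Lipschitz on $\mathcal X$ with constants $L$ and $L_{g,1}$. Suppose also that each $f(X,\cdot)$ is $\gamma$-strongly concave with an $L_Y$-Lipschitz gradient on the whole space. Define $I_r$ by the four values in (3). In the proofs of Lemmas 1–3 and Theorem 1, only (14) needs a new argument.

For $j\in\{r,r+1\}$, the function $\phi_j\triangleq-f(X^j,\cdot)-\frac\gamma2\|\cdot\|^2$ is convex with a $(q/\rho)$-Lipschitz gradient. Put

$$k_j\triangleq\nabla\phi_j(Y^r)-\nabla\phi_j(Y^{r-1}),\qquad D\triangleq\nabla\phi_r(Y^{r-1})-\nabla\phi_{r+1}(Y^r).$$

Then $w=qv_{r-1}+\rho D$. For both values of $j$ we have $\|D+k_j\|\le L_{g,1}\|u_r\|$, so

$$\|D\|^2\le2L_{g,1}^2\|u_r\|^2+\|k_r\|^2+\|k_{r+1}\|^2 .$$

A convex function $\phi$ with an $\ell$-Lipschitz gradient satisfies

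$$\|\nabla\phi(y')-\nabla\phi(y)\|^2\le2\ell\big(\phi(y')-\phi(y)-\langle\nabla\phi(y),y'-y\rangle\big)$$

(Nesterov, 2004, Theorem 2.1.5). Apply this to $\phi_r$ with $(y,y')=(Y^{r-1},Y^r)$, and to $\phi_{r+1}$ with the two points exchanged. The sum is

$$\|k_r\|^2+\|k_{r+1}\|^2\le\frac{2q}\rho\big(I_r-\langle D,v_{r-1}\rangle\big).$$

Expanding $\|qv_{r-1}+\rho D\|^2$ and inserting the bounds on $\|D\|^2$ and $\|k_r\|^2+\|k_{r+1}\|^2$ gives (14). Hence Theorem 1 holds for this class as well. □
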